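# The worst-case length of α-dense curves in thin regions defined by nested Hölder constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimensionality reduction method of global optimization replaces the feasible region by an α-dense curve lying in it. We study the least length of such a curve in the worst case over regions of the unit cube of $\mathbb R^n$ given by nested constraints $\varphi_k\le x_k\le\psi_k$. The bounds $\varphi_k,\psi_k$ are Hölder with constant 1 and exponent $\beta<1$, and they differ by at least $\alpha$. Let $\lambda_n(\beta)$ be the growth exponent of this length as $\alpha\to0$. We determine it for $n\le4$ and every $\beta$. For $n=2,3$ it equals the elementary lower bound $(n-1)\max(1,1/\beta-1)$. For $n=4$ it has four regimes, and $\lambda_4(1/2)=7/2$. For fixed $\beta$ and large $n$ we prove that $\lambda_n(\beta)=n/\beta-\Theta(\ln n)$. We also show that the exponent $n-1$ of the cube is lost at $\beta=1-(\kappa_*+o(1))/\sqrt n$, where $\kappa_*=2.171\ldots$

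**Keywords:** α-dense curves, constrained global optimization, Hölder condition, minimal length, lower bounds

## 1. Introduction

Consider the global minimization of a function over a compact set $D\subset\mathbb R^n$, $n\ge2$, described by

$$a\le x_1\le b,\qquad \varphi_k(x_1,\dots,x_{k-1})\le x_k\le\psi_k(x_1,\dots,x_{k-1}),\quad 2\le k\le n. \tag{1}$$

Let $D_k\subset\mathbb R^k$ be the set defined by the first $k$ constraints. Distances and lengths are measured in the sup-norm.

**Definition 1.** For $0<\beta<1$, the class $\mathcal D_n(\beta,\alpha)$ consists of the sets (1) contained in $[0,1]^n$ such that, on $D_{k-1}$, the functions $\varphi_k,\psi_k$ are Hölder with constant 1 and exponent $\beta$, and $\psi_k-\varphi_k\ge\alpha$.

**Definition 2.** A curve is *α-dense* in $D$ if it lies in $D$ and passes within $\alpha$ of every point of $D$. Let $\mathcal L(D,\alpha)$ be the infimum of the lengths of these curves, and put

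$$\mathcal L_n(\beta,\alpha)=\sup_{D\in\mathcal D_n(\beta,\alpha)}\mathcal L(D,\alpha),\qquad \lambda_n(\beta)=\limsup_{\alpha\to0}\frac{\ln\mathcal L_n(\beta,\alpha)}{\ln(1/\alpha)}.$$

Restricting the objective to an α-dense curve gives a problem in one variable. This method has mostly been studied on boxes [4, 8, 11], and the existence of shortest α-dense curves was proved in [13]. Rahal, Ziadi and Ellaia [9] extended the method to the sets (1) with Hölder bounds. In their Remark 4 they observe that the number of evaluations depends on the length of the curve, and they ask for shorter curves.

They also note that such a set need not contain a rectifiable α-dense curve, so a bound on the length requires a further hypothesis. Our condition $\psi_k-\varphi_k\ge\alpha$ is of the same kind as the one in [9, Section 3.1]. It arises whenever each inequality in (1) is accepted with tolerance $\alpha/2$.

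Related work concerns paths through finite subsets of a cube [5], spanning trees in metric spaces [7], and Hölder parametrizations of self-affine sets [3]. For plane curves that are allowed to leave the set, two-sided estimates of the least length are given in [1]. Our difficulty comes from the requirement that the curve stay feasible. We know of no earlier sharp bounds under this requirement for the class of Definition 1.

The aim of this paper is to find how far the curves of [9] can be shortened. There are two elementary obstacles. Covering a cube costs $\alpha^{1-n}$, and merely travelling through a zigzag channel can cost $\alpha^{-(n-1)(1/\beta-1)}$. We prove that the larger of the two gives the true exponent for $n\le3$, whereas

$$\lambda_4(\beta)=\begin{cases}3,&(\sqrt{17}-3)/2\le\beta<1,\\ 2/\beta-\beta,&1-1/\sqrt3\le\beta\le(\sqrt{17}-3)/2,\\ (1-\beta)(4-3\beta+2/\beta),&1/3\le\beta\le1-1/\sqrt3,\\ 3/\beta-3,&0<\beta\le1/3.\end{cases}\tag{2}$$

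In high dimension the two costs nearly multiply: $\lambda_n(\beta)=n/\beta-\Theta(\ln n)$ for fixed $\beta$. By comparison, the density guarantee of [9] requires an exponent that grows exponentially with $n$ (Remark 2). Finally, let $\beta_n$ be the infimum of the $\beta$ for which $\lambda_n(\beta)=n-1$. We prove that $\sqrt n\,(1-\beta_n)\to\kappa_*$, where $\kappa_*=2.171\ldots$ is the root greater than $\sqrt2$ of

$$\kappa^2-3-2\ln(\kappa^2/2)=0.$$

These are worst-case statements. The extremal regions depend on $\alpha$, and $\alpha$ tends to zero before $n$ tends to infinity.

Section 2 contains two lemmas. Short curves are generated in Section 3, and regions that force long curves are constructed in Section 4. The two bounds are compared in Section 5, and Section 6 concludes.

## 2. Preliminaries and notation

Put

$$p=1/\beta,\qquad q=p-1,\qquad L=\alpha^{-q},\qquad E_0=(n-1)\max(1,q).$$

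Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n$ and $\beta$, and $\alpha$ is sufficiently small. We write $u_+=\max(u,0)$. For $x\in D_k$, let $x'=(x_1,\dots,x_{k-1})$. The *fibre* over $x'$ is $[\varphi_k(x'),\psi_k(x')]$, and the *depth* of $x$ is

$$h_k(x)=\min\{x_k-\varphi_k(x'),\ \psi_k(x')-x_k\}.$$

For a point with more coordinates, $h_k$ refers to the first $k$ of them. In Sections 2 and 3 we fix $D\in\mathcal D_n(\beta,\alpha)$.

### 2.1. Lifting of paths

A Hölder function is $L$-Lipschitz up to an error $\alpha$, as in Vanderbei [12]. Accordingly, each constraint lengthens a path by a factor of order at most $L$.

**Lemma 1.** *Let $x,y\in D_k$, and let $x',y'$ be joined in $D_{k-1}$ by a path of length at most $\ell$ and diameter at most $\Delta$.*

*(a) Above this path, $x$ and $y$ are joined in $D_k$ by a path of length at most $C(L\ell+\Delta^\beta)+|x_k-y_k|$, whose last coordinate stays within $\max(\Delta^\beta,|x_k-y_k|)$ of $x_k$.*

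*(b) If $h_k(x)\ge\Delta^\beta$, the length can be taken at most $\ell+|x_k-y_k|$, with the last coordinate between $x_k$ and $y_k$.*

**Proof.** For (b), follow the path at height $x_k$ and then move vertically.

For (a), cut the path into $N\le1+\ell\alpha^{-p}$ arcs of length at most $\alpha^p$. On each arc $I$, the functions $\varphi_k,\psi_k$ oscillate by at most $\omega=\min(\alpha,\Delta^\beta)$. Since the fibres have length at least $\alpha$, the interval $[\max_I\varphi_k,\min_I\psi_k]$ is non-empty. Let $v_I$ be its point nearest to $x_k$. Then $|v_I-x_k|\le\Delta^\beta$.

In every fibre over $I$, the point nearest to $x_k$ is within $\omega$ of $v_I$. Hence consecutive heights $v_I$ differ by at most $2\omega$. Follow each arc at its height and join the pieces vertically. The bound follows from $N\omega\le\Delta^\beta+L\ell$. ∎

By induction, any two points of $D$ are joined in $D$ by a path of length at most $CL^{n-1}$.

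### 2.2. Nets with few projections

**Lemma 2.** *For $1\le k\le n$ and $0<r\le1$ there are $r$-separated, $kr$-dense sets $N_k(r)\subset D_k$ such that, for $k\ge2$, every $z\in N_k(r)$ satisfies*

$$z'\in N_{k-1}(r),\qquad\text{or}\qquad z'\in N_{k-1}(r^p)\ \text{ and }\ h_k(z)\le2nr^\beta. \tag{3}$$

**Proof.** Let $N_1(r)$ be a maximal $r$-separated subset of $D_1$. Inductively, let $N_k(r)$ be a maximal $r$-separated set of points of $D_k$ satisfying (3). It suffices to show that every $x\in D_k$ is within $(k-1)r$ of a point $z\in D_k$ satisfying (3).

If $h_k(x)\ge nr^\beta$, take $z'\in N_{k-1}(r)$ within $(k-1)r$ of $x'$, and $z_k=x_k$. Otherwise take $z'\in N_{k-1}(r^p)$ within $(k-1)r^p$ of $x'$, and let $z_k$ be the point of its fibre nearest to $x_k$. The corresponding ends of the two fibres differ by at most $(k-1)r$. So $|z_k-x_k|\le(k-1)r$ and $h_k(z)\le2nr^\beta$. ∎

## 3. Generation of short α-dense curves

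### 3.1. Sequences of parameters and the general construction

We shall sort the points of a net by their depths $\alpha^{\theta_k}$, and join them by paths whose projections on $D_k$ have diameter at most $\alpha^{a_k}$. Given $\theta_2,\dots,\theta_n\ge0$ and $a_n\in(0,1]$, define

$$a_{k-1}=\max\{a_k,\ p\min(a_k,\theta_k)\},\qquad k=n,\dots,2.$$

Thus $a_k\le a_{k-1}\le pa_k$. Let

$$G=\{k:\theta_k>a_k\},\qquad T=\{k:\theta_k\ge\beta\},$$

and let $g_k$ and $e_k$ be the numbers of elements of $G$ and of $T$ greater than $k$. Put

$$s_k=\sum_{l>k}(a_l-\theta_l)_+,\qquad \Sigma=\sum_{k=2}^n\min(\beta,\theta_k),$$

$$\nu=\min\Big\{a_1+s_1,\ \min_{1\le k\le n}\big(kp^{e_k}+s_k\big)\Big\}. \tag{4}$$

Let $\epsilon=1-\beta$ if $T=\{n\}$, and $\epsilon=0$ otherwise. Call the parameters *admissible* if $n\in T$ and

$$\nu\le n-\Sigma-\epsilon. \tag{5}$$

Let $E_n$ be the supremum of $E_0$ and of all the numbers $\nu-a_k+qg_k$, where the parameters are admissible and $1\le k\le n$.

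**Theorem 1.** *Every $D\in\mathcal D_n(\beta,\alpha)$ contains an α-dense curve of length at most $C\alpha^{-E_n}\ln^n(1/\alpha)$.*

**Proof.** A connected finite union of paths can be traversed with at most twice their total length. So it suffices to construct an α-dense union of this kind.

*Part 1. Reduction to points near the boundary.* Let $r=\alpha(8n)^{-p}$, so that $3nr\le\alpha$ and $2nr^\beta=\alpha^\beta/4$. Put

$$Z_1=\{(\xi,\varphi_n(\xi)):\xi\in N_{n-1}(r)\}.$$

Let $Z_2$ consist of the $z\in N_n(r)$ with $h_n(z)\le\alpha^\beta/4$ and with $h_k(z)\le\alpha^\beta/2$ for some $2\le k<n$.

To each $z\in N_n(r)\setminus Z_2$ assign a point $\xi\in N_{n-1}(r)$ nearest to $z'$. The segment $[\xi,z']$ has length at most $nr$, and it lies in $D_{n-1}$. Indeed, by (3), either $\xi=z'$, or $h_k(z)>\alpha^\beta/2\ge nr+(nr)^\beta$ for all $2\le k<n$.

By Lemma 1(a), join $(\xi,\varphi_n(\xi))$ above these segments to the highest and the lowest of the points assigned to $\xi$. By the intermediate value theorem, the two paths together pass within $2nr$ of every point assigned to $\xi$. The total length of all these paths is at most $C\alpha^{1-n}(L\alpha+1)\le C\alpha^{-E_0}$. It remains to connect $Z=Z_1\cup Z_2$.

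*Part 2. Classes.* For $z\in Z$, let $\alpha^{\theta_k}$ be the least integer power of 2 not smaller than $\max(h_k(z),\alpha^{p^n})$. Then

$$h_k(z)\le\alpha^\beta/2\ \Rightarrow\ k\in T,\qquad \theta_k\le p^{n-1}\ \Rightarrow\ h_k(z)>\alpha^{\theta_k}/2. \tag{6}$$

Sort the points of $Z$ according to $(\theta_2,\dots,\theta_n)$ and to the nearer end of each fibre. There are at most $C\ln^{n-1}(1/\alpha)$ classes, and $n\in T$ for each of them.

Fix a class $Y$. Above a cube of side $\alpha$ in $\mathbb R^{k-1}$, the $k$-th coordinates of its points lie in an interval of length $\alpha^\beta+\alpha^{\theta_k}$. Counting cubes one coordinate at a time gives

$$|Y|\le C\alpha^{-(n-\Sigma-\epsilon)}. \tag{7}$$

For $T=\{n\}$ we have used that $Y\subset Z_1$, so that only the first $n-1$ coordinates need to be counted.

By (3) and (6), for $k<n$ the projection of a point of $Y$ on $\mathbb R^k$ lies in $N_k(r^{p^e})$ for some $e\le e_k$. Hence, for every $k\le n$,

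$$Y\text{ has at most }C\alpha^{-kp^{e_k}}\text{ distinct projections on }\mathbb R^k. \tag{8}$$

*Part 3. Groups.* Fix $a_n\in(0,1]$. Put $\Delta_k=c_k\alpha^{a_k}$, where $c_n=1$ and $c_{k-1}=(c_k/4)^p$. Then $\Delta_{k-1}\le\Delta_k$ and

$$\Delta_{k-1}^\beta\le\tfrac14c_k\,\alpha^{\min(a_k,\theta_k)}. \tag{9}$$

We divide $Y$ successively into groups of levels $1,\dots,n$. Within a group of level $k$, the projections of any two points will be joined in $D_k$ by a path of diameter at most $\Delta_k$ and length at most $\ell_k$.

At level 1, cut the range of $x_1$ into intervals of length $\ell_1=\Delta_1$. In a group of level $k-1$, the coordinate $x_k$ ranges over an interval of length at most $\alpha^{\theta_k}+\Delta_{k-1}^\beta$. Cut it into pieces of length $\Delta_k/2$. By (9), this produces at most $C\alpha^{-(a_k-\theta_k)_+}$ groups of level $k$.

If $k\in G$, then $\Delta_{k-1}^\beta\le\Delta_k/4$, and Lemma 1(a) gives the required path with $\ell_k=C(L\ell_{k-1}+\alpha^{a_k})$. If $k\notin G$, then $\theta_k\le a_k\le p^{n-1}$. By (6) and (9), Lemma 1(b) applies and gives $\ell_k=\ell_{k-1}+\alpha^{a_k}$.

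The number of groups of level $k$ is also bounded by (8). Therefore there are at most $C\alpha^{-\nu}$ groups of level $n$, and

$$\ell_n\le C\max_k\alpha^{a_k-qg_k}. \tag{10}$$

*Part 4. Connection.* We claim that every $Y'\subset Y$ with $|Y'|\ge2$ contains two points joined in $D$ by a path of length at most $C\alpha^{-E_n}/|Y'|$. Write $|Y'|=C_1\alpha^{-\mu}$, where $C_1$ exceeds the constants in (7) and in the count of groups. If $\mu\le0$, use the bound $CL^{n-1}$.

Let $\mu>0$. The number $\nu$ is a continuous function of $a_n$ that tends to 0 with $a_n$, so one of the following cases occurs.

- We have $\nu=\mu$ for some $a_n\in(0,1]$. These parameters are admissible by (7). Two points of $Y'$ share a group, and (10) proves the claim.
- We have $\nu<\mu$ for $a_n=1$. Again two points share a group. Now $a_k\ge p^{g_k}\ge1+qg_k$, so $\ell_n\le C\alpha$. The claim follows from $|Y'|\le C\alpha^{-n}$.

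Join two such points, delete one of them, and repeat. This is the usual passage from covering numbers to spanning trees (compare [7]). Summing the harmonic series, we connect $Y$ with length at most $C\alpha^{-E_n}\ln(1/\alpha)$. Finally, join the classes to one another at a cost of $CL^{n-1}$ each. ∎

### 3.2. An explicit bound

For $1\le d\le n-2$, let $u_d\ge1$ be the solution of

$$du+\beta+\sum_{i=1}^{n-d-1}\min(\beta,u\beta^i)=n. \tag{11}$$

For $0\le j\le n-d$, put

$$\Lambda(d,j)=(d-\beta^j)u_d+(n-d-j)q.$$

**Corollary 1.** *We have $\lambda_n(\beta)\le E_n\le\max\{E_0,\ \max_{d,j}\Lambda(d,j)\}$.*

**Proof.** Fix admissible parameters and an index $k$. Let $S=\{l:a_{l-1}>a_l\}$, which contains $G$. For $l\in S$ we have $\min(a_l,\theta_l)=\beta a_{l-1}$.

Consider the cone of non-negative vectors $b$ with $b_l\le b_{l-1}\le pb_l$ for all $l\ge2$, with $b_{l-1}=b_l$ for $l\notin S$, and with $b_{l-1}=pb_l$ for $l\in G$. It contains $a=(a_1,\dots,a_n)$. On this cone define

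$$V(b)=\sum_{l=1}^nb_l-\beta\sum_{l\in S}b_{l-1},\qquad \Psi(b)=\epsilon+\beta|T|+\beta\sum_{l\in S\setminus T}\min(1,b_{l-1}).$$

By (4) and (5), $\nu\le V(a)$ and $\nu+\Psi(a)\le n$. So the vector $b=\nu a/V(a)$ satisfies

$$V(b)+\Psi(b)\le n,\qquad \nu-a_k\le V(b)-b_k. \tag{12}$$

Replace each minimum in $\Psi$ by the term that attains it at this vector. We obtain an affine function $\tilde\Psi\ge\Psi$. Since $V(b)\ge b_1$, the inequality $V+\tilde\Psi\le n$ cuts a bounded polytope from the cone. The linear function $V(b)-b_k$ attains its maximum at a vertex, and (12) holds there too. From now on $b$ is this vertex. If $b=0$, then $\nu-a_k+qg_k\le(n-1)q$.

Otherwise every ratio $b_{l-1}/b_l$ is 1 or $p$. Indeed, an intermediate ratio would allow us to rescale $(b_1,\dots,b_{l-1})$ and $(b_l,\dots,b_n)$ separately, in both directions, keeping $V+\tilde\Psi$ fixed.

Suppose that the ratio is $p$ for $m$ indices $l$, of which $j$ are at most $k$. Put $d=n-m$, $u=b_1$ and $V=V(b)$. Then $V\le du$, $b_k=u\beta^j$ and $g_k\le m-j$. Hence

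$$\nu-a_k+qg_k\le(1-\beta^j/d)V+(m-j)q. \tag{13}$$

If $m=0$, the right side is at most $n-1$.

If $m=1$, we use $\Psi\ge\min(1,2\beta)$, which follows from the definition of $\epsilon$. It gives $V\le n-\min(1,2\beta)\le E_0$. So the right side of (13) is at most $E_0$, both for $j=0$ and for $j=1$.

If $m\ge2$, the index $n$ and the first $m-1$ indices with ratio $p$ give

$$\Psi(b)\ge\beta+\sum_{i=1}^{m-1}\min(\beta,u\beta^i).$$

For $u\ge u_d$, (11) and (12) now give $V\le du_d$. For $u\le u_d$, the same follows from $V\le du$. So the right side of (13) is at most $\Lambda(d,j)$. ∎

**Remark 1.** With $m=n-d$, the inequalities $u_d\ge1$ and $\beta^j+jq\ge1$ give $\Lambda(d,j)\le n-1+mq-\sum_{i=1}^m\beta^i$. The last sum is at least $m/(1+mq)$. Thus $E_n=n-1$ whenever $q+(n-1)q^2\le1$.

## 4. Constructing regions in which every α-dense curve is long

It suffices to treat the case where $\alpha$ is an integer power of 2, and to construct regions in $[0,C]^n$ with Hölder constant $C$. Indeed, a homothety of ratio $\gamma$ multiplies lengths by $\gamma$ and Hölder constants by $\gamma^{1-\beta}$.

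To check Hölder conditions, we note that a function with oscillation at most $Cs^\beta$ and Lipschitz constant at most $Cs^{\beta-1}$, for some $s>0$, has Hölder constant at most $C$.

### 4.1. The zigzag constraint

Let $\tau$ be the power of 2 with $\alpha^p\le\tau<2\alpha^p$, and put

$$\zeta(v)=\frac{4\alpha}{\tau}\operatorname{dist}(v,\ \tau+2\tau\mathbb Z).$$

This function has range $[0,4\alpha]$ and Hölder constant at most 4. A *crossing* of an interval by a function of time is a passage from one end to the other without leaving the interval. We count only crossings that do not overlap in time.

**Lemma 3.** *Let $v,w$ be continuous on a compact time interval, with $\zeta(v)\le w\le\zeta(v)+2\alpha$. If the range of $v$ has length $s\ge4\tau$, then $w$ crosses $[3\alpha,4\alpha]$ at least $s/(2\tau)$ times.*

**Proof.** The function $v$ crosses at least $s/\tau-2$ intervals $[i\tau,(i+1)\tau]$. At one end of each, $w\le2\alpha$. At the other, $w\ge4\alpha$. ∎

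Suppose that the lemma applies to $t$ successive coordinates of an arc, each time on all the crossings given by the previous application. Then the length of the arc is at least

$$\frac{s}{2\tau}\Big(\frac{\alpha}{2\tau}\Big)^{t-1}\alpha\ \ge\ s(L/4)^t. \tag{14}$$

In particular, the region $0\le x_1\le1$, $\zeta(x_{k-1})\le x_k\le\zeta(x_{k-1})+\alpha$ requires length $cL^{n-1}$. The unit cube requires length $c\alpha^{1-n}$, because it contains $c\alpha^{-n}$ points at mutual distances at least $3\alpha$. Hence

$$\mathcal L_n(\beta,\alpha)\ge c\,\alpha^{-E_0}. \tag{15}$$

### 4.2. An example in high dimension

The next region consists of many towers, each of which is costly to leave. Its last coordinates force an α-dense curve to visit a large number of them.

**Theorem 2.** *Let $n=d+2j+t$, where $d,j,t$ are positive integers and $dp^j\ge n$. Then*

$$\mathcal L_n(\beta,\alpha)\ge c\,\alpha^{-(d-1+tp-1/q)}.$$

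**Proof.** Put $\delta=(5\alpha)^{p^j}$ and $\rho=(3\alpha)^{p^j}$. Let $W\subset\mathbb R^d$ be the union of the hyperplanes $x_i\in2\delta\mathbb Z$. It divides $\mathbb R^d$ into *cells*. Write a point of $\mathbb R^n$ as $(x,y,w,v)\in\mathbb R^d\times\mathbb R^j\times\mathbb R^t\times\mathbb R^j$. For a finite set of *sites* $Z\subset\mathbb R^{d+j+t}$, chosen below, put

$$y_0=\alpha+\operatorname{dist}(x,W),\qquad w_0=y_j,\qquad v_0=\alpha+\rho-\operatorname{dist}((x,y,w),Z).$$

Define $D$ by $x\in[0,1]^d$ and

$$\begin{aligned}0&\le y_i\le\alpha+(y_{i-1}-\alpha)_+^\beta,&&1\le i\le j,\\ \zeta(w_{i-1})&\le w_i\le\zeta(w_{i-1})+\alpha+(w_{i-1}-5\alpha)_+^\beta,&&1\le i\le t,\\ 0&\le v_i\le\alpha+(v_{i-1}-\alpha)_+^\beta,&&1\le i\le j.\end{aligned}$$

All Hölder constants are at most 5, and all fibres have length at least $\alpha$.

*The sites.* Over the centre of a cell we may take $y_i=\alpha+\delta^{\beta^i}$, so that $y_j=6\alpha$. Let $\eta_0=\alpha$ and $\eta_i=\eta_{i-1}^\beta/3$. For $i\ge1$ we have $\eta_i\ge c\alpha^{\beta^i}\ge5\alpha$. It follows that every $w$ in the box $\prod_{i=1}^t[2\eta_i,3\eta_i]$ is then feasible. Since $\sum_{i\ge1}\beta^i=1/q$, this box contains at least $c\alpha^{-(t-1/q)}$ points that are α-separated.

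Divide $[0,1]^d$ into cubes of side $\alpha$. Each contains at least $c\alpha^{d-dp^j}\ge c\alpha^{-t}$ cells. In each cube, choose at least $c\alpha^{-(t-1/q)}$ sites $(x,y,w)$ of the above form, over distinct cells and with α-separated values of $w$. Then $|Z|\ge c\alpha^{-(d+t-1/q)}$, and a ball of radius $2\alpha$ contains at most $C$ sites.

*Forced visits.* Above each site, $D$ contains the point with $v_i=\alpha+\rho^{\beta^i}$, for which $v_j=4\alpha$. A point of $D$ within $\alpha$ of it has $v_j>\alpha$, hence $v_{j-1}>\alpha$, and finally $v_0>\alpha$. So its projection is within $\rho$ of a site, which is within $2\alpha$ of the first site. Thus the projection of an α-dense curve comes within $\rho$ of at least $c|Z|$ distinct sites.

*Cost of a visit.* At such a visit $y_j\ge5\alpha$, and $x$ lies in the cell of the site because $\rho<\delta$. Before a visit to another site, $x$ meets $W$, where $y_1,\dots,y_j\le\alpha$. So $w_0$ crosses $[3\alpha,4\alpha]$. While $w_{i-1}$ is in this interval, the term $(w_{i-1}-5\alpha)_+^\beta$ vanishes. By (14), the arc between the two visits has length at least $c\alpha L^t$. The total length is at least $c|Z|\alpha L^t$. ∎

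### 4.3. Two examples in dimension four

Put $H=20\alpha$. In both examples we use a pair of functions $(f,g)$ that reaches many vertices of the grid $H\mathbb Z^2$ without leaving the grid lines. The first pair is a finite version of the idea behind Kaufman's rank-one map of a cube onto a square [6]; see also [2, Section 2.3].

**Theorem 3.** *For $0<\beta<1$, we have $\mathcal L_4(\beta,\alpha)\ge c\,\alpha^{-(2p-\beta)}/\ln(1/\alpha)$.*

**Proof.** Let $N$ be the largest integer with $N2^N\le\alpha^{\beta-1}$. The squares of generation 0 are the squares of side $\alpha$ in $[0,1]^2$ with lower left corner in $3\alpha\mathbb Z^2$. For $1\le l\le N$, cut each square of generation $l-1$ into four quarters, and shrink each quarter about its centre by the factor $1-1/N$. This gives the squares of generation $l$, whose side lies between $\alpha2^{-l}/4$ and $\alpha2^{-l}$.

Label the four squares $Q$ with a common parent by the four pairs $(i_Q,j_Q)\in\{0,1\}^2$. For $Q$ of generation $l=l(Q)\ge1$, choose $u_Q:\mathbb R^2\to[0,2]$ equal to 2 on $Q$, equal to 0 outside its quarter, and with Lipschitz constant at most $CN2^l/\alpha$. Put

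$$f=H\sum_Q2^{N-l(Q)}i_Q\min(u_Q,1),\qquad g=H\sum_Q2^{N-l(Q)}j_Q(u_Q-1)_+ .$$

The sets $\{0<u_Q<2\}$ are pairwise disjoint. So at every point $f\in H\mathbb Z$ or $g\in H\mathbb Z$. For the same reason, $f$ and $g$ have Lipschitz constant at most $CN2^N\le C\alpha^{\beta-1}$. They are bounded by $C\alpha^\beta$, and therefore have Hölder constant at most $C$. On the $4^N$ squares of generation $N$ within one initial square, $(f,g)$ takes distinct constant values in $H\mathbb Z^2$.

Let $2\sigma$ be the side of these last squares, and let $\rho(x_1,x_2)$ be the distance to the set of their centres. Since $\sigma\ge c\alpha^{2-\beta}$ and $2-\beta<p$, we have $\sigma/\alpha^p\to\infty$. Put $B=\min\{10\alpha,(\sigma/2-\rho)_+^\beta\}$, and define $D$ by $(x_1,x_2)\in[0,1]^2$ and

$$0\le x_3-f-\zeta(\rho)\le\alpha+B,\qquad 0\le x_4-g-\zeta(x_3)\le\alpha+B.$$

*Forced visits.* For each centre $\xi$, the point $(\xi,f(\xi)+10\alpha,g(\xi)+10\alpha)$ belongs to $D$. Let $x\in D$ be within $\alpha$ of it. Then $x_3$ and $x_4$ both lie in $[9\alpha,11\alpha]+H\mathbb Z$. If $B$ vanished at $x$, one of them would lie in $[0,5\alpha]+H\mathbb Z$.

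So $(x_1,x_2)$ is within $\sigma/2$ of a centre $\tilde\xi$, which lies in the same initial square as $\xi$. Both $x_3-f(\tilde\xi)$ and $x_4-g(\tilde\xi)$ lie in $[0,15\alpha]$. Hence $(f,g)$ has the same value at $\xi$ and $\tilde\xi$, and $\tilde\xi=\xi$. The projection of an α-dense curve thus comes within $\sigma/2$ of every centre.

*Cost of a visit.* When the projection leaves the square, $\rho$ crosses $[\sigma/2,\sigma]$ while $f,g$ are constant and $B=0$. Apply Lemma 3 to $(\rho,\,x_3-f)$ and then to $(x_3,\,x_4-g)$. By (14), the cost is at least $c\sigma L^2$. The total length is at least

$$c\,\alpha^{-2}4^N\sigma L^2\ge c\,\alpha^{-1}2^NL^2\ge c\,\alpha^{-(2-\beta+2q)}/\ln(1/\alpha).\qquad∎$$

**Theorem 4.** *For $1/3<\beta<1/2$, we have $\mathcal L_4(\beta,\alpha)\ge c\,\alpha^{-(1-\beta)(4-3\beta)-2q}$.*

**Proof.** Let $A$ be the power of 2 with $\alpha^{\beta-1}\le A<2\alpha^{\beta-1}$, and put

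$$\sigma=\alpha/A,\quad\omega=\alpha/A^2,\quad\delta=\alpha/A^3,\quad s=\delta^\beta,\quad r_1=(10\alpha)^p,\quad r_0=r_1^p.$$

Write $u\ll v$ if $u/v\to0$. In the given range of $\beta$,

$$r_0\ll\delta,\qquad r_0\ll\tau\le r_1\ll\omega\ll\sigma\ll s\ll\alpha.$$

*Part 1. The plane region.* The Hilbert ordering of $\{0,\dots,A-1\}^2$ moves along edges of the grid and visits each dyadic subsquare in consecutive steps [10]. Running through it back and forth gives a sequence $P_0,P_1,\dots$ with $\|P_m-P_{m'}\|\le C|m-m'|^{1/2}$.

Define $(f,g)(x_1)=HP_m$ on the *block* $[4m\omega,(4m+3)\omega]$, and interpolate affinely between blocks. At every point, $f\in H\mathbb Z$ or $g\in H\mathbb Z$. The increments over a distance $u$ are at most $C\alpha^\beta\min\{1,(u/\alpha)^{1/2}\}\le Cu^\beta$.

In each block contained in $[0,1]$, take the *sites* $\xi=4m\omega+\omega/2+2i\delta$, $0\le i<A$. There are at least $c/\delta$ sites. Let $R$ be the piecewise affine function that equals $9\alpha-s+i\sigma$ at the site of index $i$ and vanishes outside the interiors of these blocks. It is bounded by $10\alpha\le\omega^\beta$ and has Lipschitz constant at most $20\alpha/\omega$. Define $D_2$ by $0\le x_1\le1$ and

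$$0\le x_2-f(x_1)\le\alpha+R(x_1)+(\delta-\operatorname{dist}(x_1,\text{sites}))_+^\beta.$$

Over each site, $D_2$ has a spike with *tip* $(\xi,\ f(\xi)+10\alpha+i\sigma)$. The height of a tip lies in $\sigma\mathbb Z\subset2\tau\mathbb Z$, so $\zeta$ equals $4\alpha$ there.

*Part 2. The last two constraints.* Put $B_3=(r_0-\operatorname{dist}((x_1,x_2),\text{tips}))_+^\beta$, so that $B_3\le r_1$, and require

$$0\le x_3-g(x_1)-\zeta(x_2)\le\alpha+B_3.$$

The point of $D_3$ over a tip with $x_3=g(\xi)+5\alpha+r_1$ will be called a *summit*.

Define a continuous staircase $\chi$ as follows. On $\sigma\mathbb Z$, let $\chi(v)=H\operatorname{dist}(v,2\alpha\mathbb Z)/\sigma$. Between consecutive points of $\sigma\mathbb Z$, let $\chi$ be affine on one interval of length $\tau/2$ where $\zeta\le\alpha$, and constant on either side of it. Thus

$$\zeta(v)>\alpha\ \Rightarrow\ \chi(v)\in H\mathbb Z. \tag{16}$$

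Moreover, $\chi=iH$ within $r_0$ of the height of a tip of index $i$. The increments of $\chi$ over a distance $u$ are at most $C\alpha u/\tau$ if $u\le\tau$, and at most $C(\alpha+A\min(u,\alpha))$ if $u\ge\tau$. In both cases they are at most $Cu^\beta$.

Put $B_4=(r_1-\operatorname{dist}((x_1,x_2,x_3),\text{summits}))_+^\beta$, so that $B_4\le10\alpha$. The last constraint is

$$0\le x_4-\chi(x_2)-\zeta(x_3)\le\alpha+B_4.$$

Since $g$ is constant within $r_1$ of a site, on $D$ we have

$$B_4>0\ \Rightarrow\ x_3>g(x_1)+5\alpha\ \Rightarrow\ B_3>0. \tag{17}$$

*Part 3. Forced visits.* Above the summit of a site $\xi$ of index $i$, the region contains the point with $x_4=iH+10\alpha$. Let $x\in D$ be within $\alpha$ of this point. Then $x_2\in[9\alpha,12\alpha]+H\mathbb Z$.

If $g(x_1)\notin H\mathbb Z$, then $x_1$ lies between blocks and $f(x_1)\in H\mathbb Z$. This gives $x_2\in[0,\alpha]+H\mathbb Z$, a contradiction. So $g(x_1)\in H\mathbb Z$.

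The third constraint now gives $g(x_1)=g(\xi)$ and $\zeta(x_2)\ge3\alpha$. By (16), the fourth gives $\chi(x_2)=iH$ and $B_4>0$. By (17), $(x_1,x_2)$ is within $r_0$ of a tip. The site of that tip is within $2\alpha$ of $\xi$, and has the same index and the same values of $f$ and $g$.

An interval of length $4\alpha$ meets at most $A^2+2$ blocks, on which each value of $(f,g)$ occurs at most twice. So each tip serves at most two sites $\xi$. The projection of an α-dense curve therefore comes within $r_0$ of at least half of the tips.

*Part 4. Cost of a visit.* After a visit to the tip over $\xi$, and before a visit to another tip, $|x_1-\xi|$ reaches $\delta$. Up to the first such time, $g$ is constant, and $x_2$ falls by at least $s-20\sigma-r_0\ge s/2$. Apply Lemma 3 to $(x_2,\,x_3-g)$.

During each resulting crossing of $[3\alpha,4\alpha]$, we have $B_4=0$ by (17). We also have $\zeta(x_2)\ge2\alpha-r_1>\alpha$, so $\chi(x_2)$ is constant by (16) and continuity. Lemma 3 therefore applies to $(x_3,\,x_4-\chi(x_2))$. By (14), the visit costs at least $csL^2$. The total length is at least $c\,\delta^{\beta-1}L^2$, and $\delta\le\alpha^{4-3\beta}$. ∎

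## 5. Values of the exponent

### 5.1. Dimensions two, three and four

**Theorem 5.** *For $0<\beta<1$ we have $\lambda_2(\beta)=\max(1,q)$ and $\lambda_3(\beta)=2\max(1,q)$, and $\lambda_4(\beta)$ is given by (2). For $2\le n\le4$,*

$$c\,\alpha^{-\lambda_n(\beta)}/\ln(1/\alpha)\le\mathcal L_n(\beta,\alpha)\le C\alpha^{-\lambda_n(\beta)}\ln^n(1/\alpha).$$

**Proof.** We evaluate the bound of Corollary 1. We have $\Lambda(1,0)=(n-1)q$ and

$$\Lambda(d,j)-\Lambda(d,j-1)=q(u_d\beta^j-1).$$

So an index $j\ge1$ matters only if $u_d>p^j$, and then $\Lambda(d,j)\le du_d-1+(n-d-j)q$. Note also that $q\le2\beta$ when $p\le2$.

For $n=2$ there is no term $\Lambda(d,j)$. For $n=3$ we have $u_1=3-2\beta$. If $u_1>p^j$ with $j\ge1$, then $p<2$ and $\Lambda(1,j)\le2-2\beta+q\le2$. In both dimensions the bound is $E_0$, which matches (15).

For $n=4$ we have $u_2=2-\beta\le p$ and $\Lambda(2,0)=2p-\beta$. If $u_1>p$, then $u_1=4-3\beta$. If $u_1>p^j$ with $j\ge2$, then $p<2$ and $\Lambda(1,j)\le3-3\beta+q\le3$. Hence

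$$E_4\le\max\{3,\ 3q,\ 2p-\beta,\ (1-\beta)(4-3\beta)+2q\}.$$

The last term exceeds $3q$ exactly when $\beta>1/3$. It exceeds $2p-\beta$ exactly when $\beta<1-1/\sqrt3$. Also, $2p-\beta>3$ exactly when $\beta<(\sqrt{17}-3)/2$. So the maximum is the right side of (2). Since $1-1/\sqrt3<1/2$, the matching lower bounds follow from (15) and Theorems 3 and 4. ∎

**Remark 2.** When all Hölder exponents equal $\beta$, Theorem 1 of [9] with parameter $\eta$ guarantees a density of order $\eta^{\beta^{n-1}}$. Its hypotheses allow each coordinate to move by at most $\eta$ during a time in which the next one sweeps its fibre. Already on the unit cube, this forces a length of order at least $\eta^{1-n}$. To guarantee density $\alpha$ on $\mathcal D_n(\beta,\alpha)$ in this way therefore takes a length exponent of at least $(n-1)\beta^{1-n}$. Table 1 compares the exponents.

| $\beta$ | Elementary bound $E_0$ | True exponent $\lambda_4(\beta)$ | $3\beta^{-3}$ |
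|---|---|---|---|
| 2/3 | 3 | 3 | 10.125 |
| 1/2 | 3 | 3.5 | 24 |
| 2/5 | 4.5 | 4.68 | 46.875 |
| 1/3 | 6 | 6 | 81 |

Table 1: *Length exponents in dimension four*

### 5.2. High dimensions

**Theorem 6.** *For each $\beta\in(0,1)$ there are constants $c_\beta,C_\beta>0$ such that, for all large $n$,*

$$n/\beta-C_\beta\ln n\le\lambda_n(\beta)\le n/\beta-c_\beta\ln n.$$

**Proof.** For the lower bound, apply Theorem 2 with $d=1$ and $j=\lceil\log_pn\rceil$.

For the upper bound we use Corollary 1. We have $E_0\le np-n\min(1,q)$ and

$$np-\Lambda(d,j)=(n-du_d)+(d+j)q+u_d\beta^j,$$

where the three terms are non-negative. If $du_d\le n/2$, or if $d+j\ge\ln n/(2\ln(2p))$, we are done. Otherwise $dp^j\le(2p)^{d+j}\le\sqrt n$, and $u_d\beta^j\ge\sqrt n/2$. ∎

For $\kappa>0$, put

$$\Gamma(\kappa)=\max_{0<x\le1}\{\kappa^2(1-x)-1+2\ln x\}.$$

This equals $-1$ for $\kappa\le\sqrt2$. For $\kappa\ge\sqrt2$, the maximum is attained at $x=2/\kappa^2$ and equals $\kappa^2-3-2\ln(\kappa^2/2)$. So $\Gamma$ is negative below $\kappa_*$ and positive above it.

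**Theorem 7.** *Fix $\kappa>0$ and let $1/\beta=1+\kappa/\sqrt n$. If $\kappa<\kappa_*$, then $\lambda_n(\beta)=n-1$ for all large $n$. If $\kappa>\kappa_*$, then*

$$\lambda_n(\beta)=n+\big(\Gamma(\kappa)/\kappa+o(1)\big)\sqrt n.$$

*Consequently $\sqrt n\,(1-\beta_n)\to\kappa_*$.*

**Proof.** Here $q=\kappa/\sqrt n$. In this proof, constants and error terms depend only on $\kappa$.

*Part 1. Lower bound.* We always have $\lambda_n\ge n-1$ by (15). For $\kappa>\kappa_*$, apply Theorem 2 with $d=\lceil2n/\kappa^2\rceil$ and $j=\lceil\log_p(n/d)\rceil=O(\sqrt n)$. It gives

$$\lambda_n\ge n-1-2j+(n-d-2j)q-1/q,$$

so that $q(\lambda_n-n)\ge\Gamma(\kappa)-o(1)$.

*Part 2. An inequality for the parameters.* Put $K=\beta/\ln p$, so that $qK\to1$. Let $\Phi(u)=u$ for $u\le1$ and $\Phi(u)=1+\ln u$ for $u\ge1$. If $a_{l-1}>a_l$, then $\theta_l\ge\beta a_{l-1}$, and so

$$\Phi(a_{l-1})-\Phi(a_l)=\int_{a_l}^{a_{l-1}}\min(u,1)\frac{du}u\le\min(a_{l-1},1)\ln p\le\frac{\min(\beta,\theta_l)}K.$$

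Sum over $l\le k$, and add the contribution to $\Sigma$ of the indices of $T$ greater than $k$. We obtain

$$\Sigma\ge K\big(\Phi(a_1)-\Phi(a_k)+e_k\ln p\big),\qquad1\le k\le n. \tag{18}$$

Fix admissible parameters, and put $m=|G|$, $d=n-m$ and $E=\nu-a_n+qm$. Then $E\ge\nu-a_k+qg_k$ for all $k$. Since $E_0=n-1$ for large $n$, by Theorem 1 it suffices to bound $E$ when $E>n-1$. In that case (4) and (5) give

$$\nu\le da_1,\qquad\Sigma\le n-\nu<1-a_n+qm. \tag{19}$$

*Part 3. The set $G$ is large.* Let $M=\lceil n^{2/3}\rceil$, and suppose that $m\le M$. Put $v=\min(1,a_1)$. By (18) with $k=n$, we have $n-\nu\ge K(v-a_n)$. Also $n-\nu\ge n(1-v)\ge K(1-v)$. Hence

$$n-\nu\ge K(1-a_n)/2.$$

If $a_n\le1/2$, this gives $n-\nu\ge K/4>1+qM$, contrary to (19). If $a_n>1/2$, each index of $G$ contributes at least $1/2$ to $\Sigma$, so $n-\nu\ge m/2$. Averaging the two bounds gives

$$n-\nu\ge K(1-a_n)/4+m/4\ge1-a_n+qm,$$

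again contrary to (19). Thus $m>M$ for large $n$.

*Part 4. Upper bound.* By (19), $\nu=n-O(\sqrt n)$ and $\Sigma=O(\sqrt n)$. By (18) with $k=n$, the number $a_1$ is bounded. So $x=d/n$ is bounded away from zero, and $a_1\ge(1-o(1))/x$.

Let $k$ be the $M$-th smallest element of $G$. Then $k\le d+M$ and $a_k\le\beta^Ma_1=o(1/n)$, so $s_k\le1$. By (4),

$$p^{e_k}\ge\frac{\nu-1}{d+M}=\frac{1-o(1)}x.$$

Since $\Phi(u)\ge1+\ln u$ for all $u>0$, (18) yields $q\Sigma\ge1-2\ln x-o(1)$. Therefore

$$q(E-n)\le q^2m-q\Sigma\le\kappa^2(1-x)-1+2\ln x+o(1)\le\Gamma(\kappa)+o(1).$$

For $\kappa>\kappa_*$ this is the required bound. For $\kappa<\kappa_*$ it contradicts $q(E-n)>-q$ when $n$ is large, so $E_n=n-1$.

Finally, the classes $\mathcal D_n(\beta,\alpha)$ shrink as $\beta$ increases. So $\lambda_n$ is non-increasing in $\beta$, and the statement about $\beta_n$ follows. ∎

## 6. Conclusion

For nested constraints with a common Hölder exponent and fibres of length at least $\alpha$, the exponent of the length of an α-dense curve can be made linear in the dimension. For fixed $\beta$, its optimal value is $n/\beta-\Theta(\ln n)$. The exponent is known exactly up to dimension four, which is the first dimension where it exceeds both elementary bounds. For $\beta$ close to 1, it stays equal to that of a cube up to a dimension of about $4.715/(1-\beta)^2$.

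We have not determined $\lambda_n(\beta)$ for every $\beta$ when $n\ge5$, nor whether the logarithmic factors in Theorem 1 are needed. The construction of Section 3 uses full knowledge of the region, and the cost of computing it remains to be studied.
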